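# DEX: Tight Feedback Bounds for Optimizing the Data Mixture of an Exactly Fitted LLM on an Unseen Task

Claude

*Autonomous unpublished manuscript*

## Abstract

When conversations with an LLM are encrypted, its owner must choose the training data mixture from user ratings alone. How many ratings does this take? We determine the worst-case answer, up to a constant factor in the exponent, for an LLM that exactly minimizes its cross-entropy training loss. Suppose that there are $n$ domains with $L$ candidate datasets each, users send at most $H$ prompts per session, and the feedback has bias at most $\tau$. Finding an $\varepsilon$-optimal mixture then takes

$$(L+1)^{\Theta(D)}\ \text{ ratings},\qquad D=\min\Big\{n,\ \sqrt{nh}+\frac{nh}{\ln(1/\tau)}\Big\},\qquad h=H+\ln\frac1\varepsilon,$$

provided that $n$ is sufficiently large, $h\le n$, $\varepsilon\le1/20$ and $\tau\le\varepsilon/4$. No kernel, smoothness or mixing-law assumption is made on the task. The upper bound is attained by **DEX**, a non-adaptive algorithm that trains on random subsets of the domains and extrapolates. The lower bound holds for all adaptive algorithms, even those that deploy arbitrary models. Both bounds count ratings and place no limit on computation.

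## 1 Introduction

The best training data for an LLM depends on what its users ask, and the owner often cannot see what they ask. Chen et al. (2025) call this an *unseen evaluation task*. The owner trains on a mixture of data domains, deploys the model, and receives only coarse, noisy feedback such as user ratings. Their algorithm DUET combines Bayesian optimization (BO) over mixing ratios with data selection inside each domain.

The purpose of such a method is to use far less feedback than trying every mixture. The guarantee for DUET does not say when this is possible. It assumes that the objective has bounded norm in a reproducing kernel Hilbert space, and it bounds the average regret as the number of rounds tends to infinity. An owner who cannot see the task has little basis for such an assumption. What the owner does know is how the model is trained. *How much feedback is needed if we rely only on that?*

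This paper answers the question for an *exactly fitted* LLM, that is, the unrestricted minimizer of the cross-entropy on the training mixture. We present **DEX**, which uses **D**omain dropout and **EX**trapolation, and prove a matching lower bound. For fixed $L$, $H$ and $\varepsilon\le 1/20$, the result reads as follows when $n\to\infty$.

| Bias of the feedback | Ratings necessary and sufficient in the worst case |
|---|---|
| $0\le\tau\le e^{-\sqrt n}$ | $2^{\Theta(\sqrt n)}$ |
| $\tau=n^{-\Theta(1)}$ | $2^{\Theta(n/\log n)}$ |
| constant $\tau\in(0,\varepsilon/4]$ | $2^{\Theta(n)}$ |

Noise and coarseness therefore have very different costs. Unbiased ratings always allow subexponential search, whereas a constant bias forces exponential search in the worst case.

**Related works.** Data mixing methods commonly fit a parametric law to the results of training runs (Ye et al., 2025; Mao & Du, 2026). Thudi et al. (2025) study exactly fitted models, as we do. They show that data mixing becomes convex for cross-entropy or squared loss when there is no covariate shift between domains, and their method uses samples from the task. We allow arbitrary covariate shift, under which the fitted model is the distribution-weighted combination of Mansour et al. (2008).

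The closest mathematical results concern the case $H=L=1$ with constant $\varepsilon$. There, the fitted LLM is a random utility model. Chierichetti et al. (2024) showed that choice distributions on sets of size $\Theta(\sqrt n)$ are necessary and sufficient to approximate such a model. With binary responses, a deployment is also a correlational statistical query. Gollakota et al. (2020) used the pattern matrices of Sherstov (2011) to show that agnostically learning conjunctions takes $2^{\Omega(\sqrt n)}\tau^2$ such queries of tolerance $\tau$. Diakonikolas et al. (2025) give a weak learner of complexity $2^{\tilde O(\sqrt n)}$ in that model. The exponent $\sqrt n$ in this special case is thus anticipated by these works. They do not give the tight dependence on bias, session length and number of options, or an algorithm that uses only ratings of trained mixtures.

Several of our tools also have precedents. Complex-analytic extrapolation from random deletions comes from population recovery (Moitra & Saks, 2013; Polyanskiy et al., 2017). The exponent $\sqrt{nH}$ parallels the quantum simulation of decision trees by Lin & Lin (2016). The dependence on $\varepsilon$ and $\tau$ parallels degree–weight tradeoffs for polynomials (Bogdanov & Williamson, 2017; Huang & Viola, 2022). Our contraction inequality is in the spirit of Weissler (1979) and its use by Eskenazis & Ivanisvili (2020).

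For exactly fitted LLMs and the parameter range in the abstract, our contributions are:

- We prove a mixing law that holds for every task. It predicts the value of a mixture from its sparse sub-mixtures, with coefficients that depend on neither the data nor the task (Sec. 3).
- We show that DEX uses at most $(L+1)^{O(D)}$ ratings (Sec. 4.1).
- We show that every algorithm needs $(L+1)^{\Omega(D)}$ ratings in the worst case. This covers BO with any kernel and any data selection method (Sec. 4.2).

## 2 Preliminaries

### 2.1 Exactly fitted LLMs

Prompts $x$ and responses $y$ range over finite sets. A *model* is a conditional distribution $\pi(y\mid x)$.

Each domain $i\in[n]$ offers $L$ *options*. Option $\ell$ is a nonnegative measure $\mu_{i,\ell}$ on prompt–response pairs, such as a weighted subset returned by a data selection method. We put $\mu_{i,0}=0$. A *mixture* $r\in\{0,\dots,L\}^n$ takes option $r_i$ from domain $i$.

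A base model $\pi_0$ enters with weights $\beta(x)\ge0$, which may all be zero. The training measure and the fitted model are

$$\mu_r(x,y)=\beta(x)\pi_0(y\mid x)+\sum_{i=1}^n\mu_{i,r_i}(x,y),\qquad \pi_r(y\mid x)=\frac{\mu_r(x,y)}{\mu_r(x)}.\tag{1}$$

Here $\mu(x)=\sum_y\mu(x,y)$, and $\pi_r(\cdot\mid x)=\pi_0(\cdot\mid x)$ if $\mu_r(x)=0$. The model $\pi_r$ minimizes the cross-entropy under $\mu_r$ among all models. We call $(\mu_{i,\ell})$, $\pi_0$ and $\beta$ the *data*.

### 2.2 Problem setting: Feedback from an unseen task

A *task* is a randomized user who sends at most $H$ prompts and then gives a rating in $[0,1]$. Each prompt may depend on, and quote, the conversation so far. The deployed model $\pi$ answers a prompt $x$ with a fresh sample from $\pi(\cdot\mid x)$. Let $V(\pi)$ be the expected rating, and let $f(r)=V(\pi_r)$.

Each deployment of $\pi$ returns one number $Y\in[0,1]$, drawn afresh from a law that depends on $\pi$. We count this as one rating. The feedback is *$\tau$-coarse* if

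$$|\mathbb E Y-V(\pi)|\le\tau\quad\text{for every }\pi.$$

The user's own rating has $\tau=0$.

Let $T^*$ be the least $T$ with the following property. For every choice of data, some algorithm deploys mixtures $T$ times and, for every task and every $\tau$-coarse feedback, returns $\hat r$ with $f(\hat r)\ge\max_rf(r)-\varepsilon$ with probability at least $2/3$.

Write $h=H+\ln(1/\varepsilon)$ and $b=\ln(1/\tau)\in(0,\infty]$, so that $D=\min\{n,\sqrt{nh}+nh/b\}$. Throughout, we assume

$$L,H\ge1,\qquad 0<\varepsilon\le1/20,\qquad 0\le\tau\le\varepsilon/4,\qquad h\le n.\tag{2}$$

In particular, $D\ge\sqrt{nh}\ge h$. All constants hidden in asymptotic notation from here on are absolute unless stated otherwise.

## 3 Optimizing Training Data Mixtures using DEX

### 3.1 Reparameterization by a dropout rate

For $S\subseteq[n]$, let $r_S$ agree with $r$ on $S$ and be zero elsewhere. Keeping each domain independently with probability $p$ gives the *dropout curve*

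$$F_r(p)=\sum_{S\subseteq[n]}p^{|S|}(1-p)^{n-|S|}f(r_S).$$

We want to know $F_r(1)=f(r)$. Values at small $p$ are cheaper to estimate, because one sparse mixture is a sub-mixture of many different $r$. Although $F_r$ can have degree $n$, it obeys a bound that does not involve $n$.

**Theorem 3.1.** *For the model (1), every task with at most $H$ prompts, every mixture $r$, and every complex $p\ne0$ with $\operatorname{Re}(1/p)\ge3/4$,*

$$|p^HF_r(p)|\le4^H.$$

The proof is in App. A.1. It simulates a session by a decision tree that asks which domains were kept and hears "yes" at most $H$ times.

### 3.2 Extrapolating from sparse mixtures

Fix $0<\delta\le1/2$ and an integer $J\ge1$. For $j\in[J]$, define

$$z_j=\frac{1+j/J}{\delta},\quad p_j=\frac1{z_j},\quad B(z)=\prod_{i=1}^J\frac{z-z_i}{z+z_i-3/2},\quad c_j=\frac{-B(1)\,p_j^H}{B'(z_j)(z_j-1)(2z_j-1)}.\tag{3}$$

Note that $p_j\le\delta$. Let $W=\sum_j|c_j|$.

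**Theorem 3.2.** *We have $W\le e^{4J}$. In the setting of Theorem 3.1,*

$$\Big|f(r)-\sum_{j=1}^Jc_jF_r(p_j)\Big|\le4^He^{-J\delta/4}.$$

The proof is a residue calculation (App. A.2). The theorem explains the exponent $D$. Training on about $\delta n$ domains costs $(L+1)^{O(\delta n)}$ ratings, and extrapolation amplifies errors by $e^{O(h/\delta)}$. Noise can be averaged away, and $\delta=\sqrt{h/n}$ balances the two exponents. Bias cannot be averaged away, so it requires $\delta\gtrsim h/b$.

### 3.3 The algorithm

Set

$$\delta=\max\{\sqrt{h/n},\,54h/b\},\qquad J=\lceil12h/\delta\rceil,\qquad K=2\delta n+4J+2h.$$

If $\delta>1/2$, DEX deploys all mixtures equally often, lets $\hat f(r)$ be the average feedback of $r$, and returns a maximizer. Otherwise it runs Algorithm 1.

> **Algorithm 1 (DEX).**
>
> 1. For $t=1,\dots,T$, independently:
>    - Draw $j_t\in[J]$ with $\Pr[j_t=j]=|c_j|/W$.
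>    - Form $S_t$ by including each domain with probability $p_{j_t}$.
>    - Draw $r^t_i$ uniformly from $\{0,\dots,L\}$ for $i\in S_t$, and set $r^t_i=0$ elsewhere.
>    - If $|S_t|\le K$, train on $r^t$, deploy, and observe $Y_t$. Otherwise set $Y_t=0$.
> 2. Return a maximizer $\hat r$ of
>
> $$\hat f(r)=\frac WT\sum_{t=1}^T\operatorname{sign}(c_{j_t})\,(L+1)^{|S_t|}\,\mathbf 1[r^t=r_{S_t}]\,Y_t.$$

## 4 Theoretical Analysis

### 4.1 Feedback used by DEX

**Theorem 4.1.** *Assume (1) and (2). With $T=(L+1)^{O(D)}$ ratings, DEX achieves $\max_r|\hat f(r)-f(r)|\le3\varepsilon/8$ with probability at least $2/3$, for all data, all tasks and all $\tau$-coarse feedback. On this event, $f(\hat r)\ge\max_rf(r)-3\varepsilon/4$. Every deployed mixture uses $O(D)$ domains.*

The proof (App. A.3) bounds the extrapolation, truncation, bias and sampling errors separately.

### 4.2 A matching lower bound

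**Theorem 4.2.** *There is an absolute constant $n_0$ such that the following holds under (2) for $n\ge n_0$. There are data, with $\beta\equiv0$ and every option a probability distribution, on which any algorithm needs $(L+1)^{\Omega(D)}$ ratings in order to return a model $\hat\pi$ with*

$$\Pr\big[V(\hat\pi)\ge\max_rf(r)-\varepsilon\big]\ge2/3$$

*for every task and every $\tau$-coarse feedback. This holds even if the algorithm is adaptive, knows the data, and may deploy and return arbitrary models.*

Together, the two theorems give, for the model (1) under (2) and $n\ge n_0$,

$$T^*=(L+1)^{\Theta(D)}.$$

The proof of Theorem 4.2 (App. A.4) hides a good mixture at random, so that any fixed model has expected rating very close to $1/2$ for most hidden mixtures. A second-moment bound gives the term $\sqrt{nh}$. The term $nh/b$ needs high moments. We control these with a complex contraction inequality (Lemma A.1), which is the main technical step.

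## 5 Practical considerations

**Imperfect training.** Suppose that ratings are unbiased, but the real training pipeline produces models whose expected ratings are only within $\tau$ of $f(r)$. The resulting feedback is $\tau$-coarse for $f$. Under (2), Theorem 4.1 therefore gives a mixture that is $(3\varepsilon/4+2\tau)$-optimal for the real pipeline.

**Continuous mixing ratios.** Let $\beta\equiv0$, and suppose that each domain is one distribution whose weight is chosen from $\{0\}\cup[1/M,1]$. The model then depends only on the ratios of the weights. Under (2) and $n\ge n_0$, the worst-case number of ratings lies between

$$2^{\Omega(D)}\quad\text{and}\quad\big(2+8H\varepsilon^{-1}\ln M\big)^{O(D)}.$$

The lower bound is Theorem 4.2 with $L=1$. For the upper bound, round each nonzero weight up to a power of $e^{-\varepsilon/(8H)}$. Each response probability changes by a factor of at most $e^{\varepsilon/(8H)}$, so the expected rating changes by at most $\varepsilon/8$. Now apply Theorem 4.1 with the rounded weights as options. For fixed $H$ and $\varepsilon$, the two exponents differ by a factor $O(\log\log M)$.

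**The cost of not seeing the prompts.** Let $H=1$ and $\beta\equiv0$, and suppose that the owner knows the data and sees each prompt along with the user's own rating. By (1), $\pi_r(\cdot\mid x)$ is a known convex combination of $nL+1$ models, namely the base model and the single-option models. Deploy one of these uniformly at random, and multiply the rating by $nL+1$ times its coefficient. This gives an unbiased estimate of every $f(r)$, with values in $[0,nL+1]$.

Hoeffding's inequality and a union bound show that $O(n^3L^2\varepsilon^{-2}\ln(L+1))$ ratings then suffice. Hiding the prompts raises the worst-case cost from this polynomial to $(L+1)^{\Theta(\sqrt{nh})}$.

## 6 Conclusion and Limitations

We have determined the worst-case feedback cost of optimizing the data mixture of an exactly fitted LLM, up to a constant factor in the exponent and within the range (2). Adaptivity and access to arbitrary models can improve only that constant.

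Our model ignores competition between domains for limited capacity, except as it is absorbed into $\tau$. DEX may train a new model for every rating, and maximizing $\hat f$ may take exponential time. The constants are not optimized and $n_0$ is extremely large, so the results describe scaling and make no prediction for a handful of domains. We ran no experiments. Theorem 4.2 shows that a polynomial guarantee must restrict the task or the data, and finding realistic restrictions is a natural next question.

## A Proofs

### A.1 Proof of Theorem 3.1

Fix $r$. We generate the responses of all the models $\pi_{r_S}$ from shared randomness.

At a turn with prompt $x$, give each domain with $\mu_{i,r_i}(x)>0$ an exponential clock of that rate and a response drawn from $\mu_{i,r_i}(\cdot\mid x)$. Give the base model a clock of rate $\beta(x)$, which rings at time $\infty$ if $\beta(x)=0$, and a response drawn from $\pi_0(\cdot\mid x)$. Among the base model and the domains in $S$, use the response whose clock rings first. By (1), this response has law $\pi_{r_S}(\cdot\mid x)$.

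Draw these variables independently in advance for every turn and every prompt. Condition on them and on the user's randomness. The rating is now a function of $S$, computed by a decision tree with queries "is $i\in S$?". At each turn, the tree scans the clocks in order and stops at the base model or at the first member of $S$. It remembers earlier answers and never repeats a query. Each turn produces at most one new "yes", so every path contains at most $H$ of them.

The dropout curve of this tree is the polynomial

$$\sum_{\text{leaves}}(\text{rating})\;p^{\#\text{yes}}(1-p)^{\#\text{no}},$$

and $F_r$ is the expectation of these polynomials.

Suppose $|1-p|<1$, and put $\rho=|p|/(1-|1-p|)\ge1$. We claim that a tree with at most $j$ yes-answers per path has a polynomial of modulus at most $\rho^j$. This is clear for a leaf. At an internal node, induction on the depth gives the bound $|1-p|\rho^j+|p|\rho^{j-1}=\rho^j$. Hence $|F_r(p)|\le\rho^H$.

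Finally, $\operatorname{Re}(1/p)\ge3/4$ implies

$$1-|1-p|^2=2\operatorname{Re}p-|p|^2\ge|p|^2/2.$$

Thus $1-|1-p|\ge|p|^2/4$ and $\rho\le4/|p|$. ∎

### A.2 Proof of Theorem 3.2

Let $G(z)=z^{-H}F_r(1/z)$. By Theorem 3.1, $|G|\le4^H$ on the half-plane $\operatorname{Re}z\ge3/4$. Consider the rational function

$$\frac{G(z)}{B(z)(z-1)(2z-1)}.$$

It is $O(|z|^{-2})$ at infinity. Its poles in the half-plane are simple and lie among $1,z_1,\dots,z_J$. On the boundary $z=3/4+iy$, we have $|B(z)|=1$ and $|(z-1)(2z-1)|=2(y^2+1/16)$. The residue theorem gives

$$\left|\frac{f(r)}{B(1)}+\sum_j\frac{p_j^HF_r(p_j)}{B'(z_j)(z_j-1)(2z_j-1)}\right|\le\frac{4^H}{2\pi}\int_{\mathbb R}\frac{dy}{2(y^2+1/16)}=4^H.$$

Since $2<z_j\le2/\delta$,

$$|B(1)|=\prod_j\Big(1-\frac1{2z_j-1}\Big)\le e^{-J\delta/4}.$$

Multiplying the residue bound by $|B(1)|$ proves the error bound.

For the coefficients, use $|z_i-z_j|=|i-j|/(J\delta)$ to get

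$$\frac1{|B'(z_j)|}=(2z_j-\tfrac32)\prod_{i\ne j}\frac{z_i+z_j-3/2}{|z_i-z_j|}\le(2z_j-1)\frac{(4J)^{J-1}}{(j-1)!\,(J-j)!}.$$

As $z_j-1\ge1$ and $|B(1)|p_j^H\le1$, summing over $j$ yields

$$W\le\frac{(8J)^{J-1}}{(J-1)!}\le(8e)^J\le e^{4J}.\qquad∎$$

### A.3 Proof of Theorem 4.1

If $\delta>1/2$, then $D\ge n/108$. Using $O(\varepsilon^{-2}n\ln(L+1))$ ratings per mixture estimates all feedback means to within $\varepsilon/8$ with probability at least $2/3$. The bias adds at most $\varepsilon/4$. The total number of ratings is $(L+1)^{O(n)}$ because $h\le n$.

Now let $\delta\le1/2$. Then $J\le13h/\delta\le13\delta n$ and $\delta n\le54D$, so $J$ and $K$ are $O(D)$.

Given $S_t$, the event $r^t=r_{S_t}$ has probability $(L+1)^{-|S_t|}$. Without truncation and bias, $\mathbb E\hat f(r)$ would therefore equal $\sum_jc_jF_r(p_j)$. There are three systematic errors.

- *Extrapolation.* By Theorem 3.2, this error is at most $4^He^{-3h}\le\varepsilon^3$.
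- *Truncation.* Since $\mathbb E e^{|S_t|}\le e^{2\delta n}$, this error is at most $We^{2\delta n-K}\le e^{-2h}\le\varepsilon^2$.
- *Bias.* Since $b\ge54h/\delta$, this error is at most $W\tau\le e^{52h/\delta-b}\le\varepsilon^2$.

Their sum is less than $\varepsilon/8$.

The estimate $\hat f(r)$ averages $T$ independent terms of modulus at most $\Lambda=W(L+1)^K$. Take

$$T=\big\lceil32\Lambda^2\varepsilon^{-2}\ln\big(6(L+1)^n\big)\big\rceil=(L+1)^{O(D)}.$$

By Hoeffding's inequality and a union bound, $|\hat f(r)-\mathbb E\hat f(r)|\le\varepsilon/4$ for all $r$ with probability at least $2/3$. ∎

### A.4 Proof of Theorem 4.2

We first prove two lemmas. Give $\Omega=[m]\times\{\pm1\}$ and $\{\pm1\}^m$ their uniform probability measures. For $w=(j,\sigma)\in\Omega$ and $x\in\{\pm1\}^m$, let $\chi_w(x)=\sigma x_j$. For $\zeta\in\mathbb C$ and $u:\Omega\to\mathbb C$, define

$$(A_\zeta u)(x)=\mathbb E_w\big[u(w)(1+\zeta\chi_w(x))\big].$$

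Operator norms are from complex $L_{1+\lambda}$ to $L_{1+\lambda}$, with $\lambda$ specified below. By Fubini's theorem, the norm of a tensor product is at most the product of the norms.

**Lemma A.1.** *There are absolute constants $c_*>0$ and $m_0\ge10^4$, with $m_0$ an integer and $c_*\ln m_0\ge1$, such that the following holds for $m\ge m_0$. We have $\|A_{\cos\theta}\|\le1$ for all complex $\theta$ with $|\operatorname{Im}\theta|\le a$ in each of these cases:*

1. *$\lambda=1$ and $a=\frac12\ln m$;*
2. *$0<\lambda\le1$, $0<a\le1$ and $a^2\le c_*\lambda\ln m$.*

*Proof.* Let $\zeta=\cos\theta$, so that $|\zeta|\le\cosh a$.

For part 1, write $u(j,\sigma)=u_j+\sigma u'_j$. Since $|\zeta|^2\le m$,

$$\|A_\zeta u\|_2^2=\Big|\frac1m\sum_ju_j\Big|^2+\frac{|\zeta|^2}{m^2}\sum_j|u_j'|^2\le\|u\|_2^2.$$

For part 2, put $\Gamma(t)=|t|-\operatorname{Re}t$. Writing $\theta=\theta_1+i\theta_2$, we have $|1\pm\zeta|=\cosh\theta_2\pm\cos\theta_1$ and $\Gamma(1\pm\zeta)=(\cosh\theta_2-1)(1\mp\cos\theta_1)$. As $a\le1$,

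$$|\zeta|^2\le3,\qquad|\operatorname{Im}\zeta|\le2a,\qquad\Gamma(1\pm\zeta)\le2a^2,\qquad\tfrac12(|1+\zeta|+|1-\zeta|)\le1+a^2.\tag{4}$$

Multiply $u\ne0$ by a scalar so that $\mathbb E|u|=1$ and $\mathbb Eu=1-\eta$ with $\eta\in[0,1]$. Write $u(w)=2m\rho_we^{i\varphi_w}$, where $\rho$ is a probability vector. Then $\eta=\sum_w\rho_w(1-\cos\varphi_w)$. Define

$$U=\sum_w\Big(\rho_w-\frac1{2m}\Big)^2,\qquad\kappa=\max_j(\rho_{j,+}+\rho_{j,-})\le\frac1m+\sqrt{2U}.$$

*The input norm.* The function

$$\frac{t\ln t-t+1}{(t-1)^2}=\int_0^1\frac{1-s}{1+s(t-1)}\,ds$$

is decreasing. On $[0,2m]$ it is therefore at least $(\ln(2m)-1)/(2m)\ge(\ln m)/(4m)$. We have $|u|\le2m$ and $\mathbb E(|u|-1)^2=2mU$. Using $t^\lambda\ge1+\lambda\ln t$, we obtain

$$\mathbb E|u|^{1+\lambda}\ge1+\lambda\,\mathbb E\big[|u|\ln|u|\big]\ge1+\tfrac12\lambda U\ln m.\tag{5}$$

*The output norm.* Let $v=A_\zeta u$. We show that, for $m\ge10^4$ and $C=3\cdot10^7$,

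$$\mathbb E|v|^{1+\lambda}\le1+C(a^2+\lambda)U.\tag{6}$$

Together with (5), this proves the lemma with $c_*=1/(4C)$ and $\ln m_0\ge4C$.

We have $v=1-\eta+\zeta Z$, where $Z=\sum_w\rho_we^{i\varphi_w}\chi_w$ has mean zero. Put $Z_0=\sum_w\rho_w\chi_w$ and $R=\mathbb E|Z|^2$. Orthonormality of the $x_j$ and Cauchy–Schwarz give

$$R\le\kappa,\qquad\mathbb EZ_0^2\le2U,\qquad\mathbb E|Z-Z_0|^2\le2\kappa\eta,\qquad R\le4U+4\kappa\eta.\tag{7}$$

We also use $\mathbb E|v|^2\le(1-\eta)^2+3R$ and the inequality $t^{1+\lambda}\le(1-\lambda)t+\lambda t^2$ for $t\ge0$.

Suppose first that $U\ge10^{-7}$. The last bound in (4) gives $\mathbb E|v|\le1+a^2$, and $\mathbb E|v|^2\le4$. Hence $\mathbb E|v|^{1+\lambda}\le1+a^2+3\lambda$, which implies (6).

We may now assume $U<10^{-7}$, so that $\kappa\le1/1080$. If $\eta\ge1/4$, then $\mathbb E|v|^2\le9/16+3\kappa\le1$, and (6) holds.

It remains to treat $\eta<1/4$. The function $\Gamma$ is subadditive and positively homogeneous. It also satisfies $\Gamma(e^{i\varphi}t)\le2\Gamma(t)+2|t|(1-\cos\varphi)$, by the triangle inequality for chords of the unit circle. Applying these facts to $v=\sum_w\rho_we^{i\varphi_w}(1+\zeta\chi_w)$ gives the pointwise bound

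$$\Gamma(v)\le4a^2+6\eta.$$

The event $\operatorname{Re}v<1/2$ forces $|\zeta Z|>1/4$, so it has probability at most $48R$. Outside this event,

$$\Gamma(v)=\frac{(\operatorname{Im}v)^2}{|v|+\operatorname{Re}v}\le(\operatorname{Im}v)^2\le8a^2Z_0^2+6|Z-Z_0|^2.$$

By (7), it follows that

$$\mathbb E\Gamma(v)\le48R(4a^2+6\eta)+16a^2U+12\kappa\eta\le784a^2U+1068\kappa\eta.$$

Since $\mathbb E|v|=1-\eta+\mathbb E\Gamma(v)$, we conclude that

$$\mathbb E|v|^{1+\lambda}\le1-\eta+\mathbb E\Gamma(v)+3\lambda R\le1-\eta+1080\kappa\eta+784(a^2+\lambda)U.$$

As $\kappa\le1/1080$, this proves (6). ∎

The second lemma constructs two types of user that the hidden mixture can tell apart. Set $\gamma=1/200$.

**Lemma A.2.** *Let $N$ be an integer with $d=\lfloor\gamma^2\sqrt N\rfloor\ge1$. There are probability measures $\nu_+,\nu_-$ on $\mathbb R/2\pi\mathbb Z$, depending only on $N$, with the following properties.*

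1. *The numbers $P_\pm=\int\cos^{2N}(\theta/2)\,d\nu_\pm$ satisfy $P_+\ge1-\gamma$ and $P_-\le\gamma$.*
2. *If $(m,\lambda,a)$ is as in Lemma A.1 and $ad\ge8$, then the operators $\mathcal A_\pm=\int A_{\cos\theta}^{\otimes N}\,d\nu_\pm$ satisfy $\|\mathcal A_\pm\|\le1$ and $\|\mathcal A_+-\mathcal A_-\|\le e^{-ad/2}$.*

*Proof.* Let $\Phi_\ell$ be the Fejér probability measure, whose Fourier coefficients are $(1-|j|/\ell)_+$. Let $\nu_+$ put mass $1-\gamma$ at $0$ and otherwise follow $\Phi_d$. Let $\nu_-=\Phi_{d/\gamma}$. Both have Fourier coefficients $1-\gamma|j|/d$ for $|j|\le d$.

The atom at $0$ gives $P_+\ge1-\gamma$. The Fourier coefficients of $\cos^{2N}(\theta/2)$ lie between $0$ and $\binom{2N}{N}4^{-N}\le N^{-1/2}$. Those of $\nu_-$ are nonnegative and sum to $d/\gamma$. Hence $P_-\le d/(\gamma\sqrt N)\le\gamma$.

For part 2, let $\Psi(\theta)=A_{\cos\theta}^{\otimes N}$. This is an operator-valued trigonometric polynomial, and it has norm at most $1$ for $|\operatorname{Im}\theta|\le a$. In particular, $\|\mathcal A_\pm\|\le1$. The function

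$$\Psi^*(\theta)=\tfrac12\big(\Psi(\theta+ia)+\Psi(\theta-ia)\big)$$

has norm at most $1$ for real $\theta$. Its $j$th Fourier coefficient is $\cosh(aj)$ times that of $\Psi$.

Let $\psi$ be the even function that equals $1/\cosh(at)$ for $t\ge d$ and follows its tangent line at $d$ on $[0,d]$. Since $1/\cosh$ is convex on $[1,\infty)$, the function $\psi$ is convex on $[0,\infty)$. Pólya's criterion (Pólya, 1949) states that an even continuous function that is convex on $[0,\infty)$ and tends to $0$ is the Fourier transform of a finite positive measure on $\mathbb R$. Call this measure $\omega$. Its mass is $\psi(0)\le2(1+ad)e^{-ad}$.

The trigonometric polynomial $\Psi-\Psi^**\omega$ has degree at most $d$, so it has the same integral under $\nu_+$ and $\nu_-$. Therefore

$$\|\mathcal A_+-\mathcal A_-\|\le2\psi(0)\le4(1+ad)e^{-ad}\le e^{-ad/2}.\qquad∎$$

We now prove Theorem 4.2 in five steps.

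**Step 1. The data.** Form $n'=\lfloor n/(2m_0)\rfloor$ groups of $2m_0$ domains. Each group has $2m$ options in total, where $m=m_0L\ge L+1$. Label them by the elements of $\Omega$.

Let $\bar k=\lfloor\gamma^6n'\rfloor$, and choose $n_0$ so that $\bar k\ge100$. Call the sessions *long* if $H\ge\max\{100,\ln(1/\varepsilon)\}$, and *short* otherwise. Set

$$k=\min\{H,\bar k\}\ \ \text{(long)},\qquad k=\min\big\{\lfloor\log_3(1/(4\varepsilon))\rfloor,\bar k\big\}\ \ \text{(short)}.$$

By (2), in both cases $1\le k\le h$ and $k=\Omega(h)$. We use $kN$ of the groups, arranged in $k$ blocks of $N=\lfloor n'/k\rfloor$ groups each. With $d$ as in Lemma A.2,

$$d\ge200,\qquad Q:=dk=\Omega(\sqrt{nh}).$$

A prompt lists a set $I$ of used groups, together with a string $x^i\in\{\pm1\}^m$ for each $i\in I$. Responses are bits. The base model always answers $1$, and $\beta\equiv0$.

The option of group $i$ with label $w_i\in\Omega$ is uniform over the prompts with $i\in I$ and $\chi_{w_i}(x^i)=-1$, and it always has response $0$. Options of unused domains are supported on an extra prompt that no user sends.

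For $w\in\Omega^{kN}$, let $r(w)$ take option $w_i$ from each used group $i$ and nothing else. By (1), $\pi_{r(w)}$ answers $1$ exactly when $\chi_{w_i}(x^i)=1$ for all $i\in I$.

**Step 2. The tasks.** The user of task $w$ draws $(\xi,s)\in\{\pm1\}\times\{\pm1\}^k$ from a law, given below, that satisfies

$$\mathbb E\Big[\xi\prod_{t\in S}s_t\Big]=0\quad\text{for all }S\subseteq[k]\text{ with }|S|\le k/10.\tag{8}$$

For each block $t$, the user independently draws $\theta_t\sim\nu_{s_t}$. For each group $i$ in that block, the user independently draws $x^i$ with density $1+\cos\theta_t\,\chi_{w_i}(x^i)$ relative to the uniform measure. Given $s$, the events that all $\chi_{w_i}(x^i)$ in block $t$ equal $1$ are independent and have probabilities $P_{s_t}$.

The user sends prompts built from $x=(x^i)$ and computes a bit $z$ from the responses. The rating is $1$ with probability $(1+\xi z)/2$, and $0$ otherwise. Write

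$$g_\pi(w)=V_w(\pi)-\tfrac12=\tfrac12\mathbb E[\xi z].$$

By (8), $\xi$ is uniform, so $|g_\pi|\le1/4$.

*Short sessions.* Take $s$ uniform and $\xi=\prod_ts_t$, which gives (8). The user sends one prompt containing all used groups, and $z$ is the response. Then

$$g_{\pi_{r(w)}}(w)=\tfrac12\Big(\frac{P_+-P_-}2\Big)^k\ge2\alpha,\qquad\text{where }\alpha:=3^{-k}/4.$$

*Long sessions.* A Hamming ball of radius $k/10$ contains at most $2^{0.47k}<2^{\lfloor k/2\rfloor}$ points. By a union bound over a random $\lfloor k/2\rfloor\times k$ binary matrix (the Gilbert–Varshamov argument), there is a linear code $\mathcal C$ of size at most $2^{k/2}$ whose dual has no nonzero word of weight at most $k/10$. View $\mathcal C$ as a subset of $\{\pm1\}^k$.

Take $\xi$ uniform. Take $s$ uniform on $\mathcal C$ if $\xi=1$, and uniform on $\{\pm1\}^k$ otherwise. This gives (8). The user sends one prompt per block and sets $\hat s_t=1$ if response $t$ is $1$, and $\hat s_t=-1$ otherwise. Let $z=1$ exactly when $\hat s$ is within distance $k/20$ of $\mathcal C$.

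Under $\pi_{r(w)}$ and given $(\xi,s)$, each $\hat s_t$ differs from $s_t$ with probability at most $\gamma$. By Markov's inequality, $\hat s$ is within distance $k/20$ of $s$ with probability at least $0.9$. Hence

$$\Pr[z=1\mid\xi=1]\ge0.9,\qquad\Pr[z=1\mid\xi=-1]\le0.1+2^{-0.03k}\le0.225.$$

So $g_{\pi_{r(w)}}(w)\ge2\alpha$, where now $\alpha:=1/20$.

In both cases $\alpha\ge\varepsilon$ and $\alpha\ge e^{-3k}$. A successful output must therefore satisfy

$$g_{\hat\pi}(w)\ge e^{-3k}.\tag{9}$$

**Step 3. A moment bound for every model.** Let $w$ be uniform, and fix any model $\pi$. The function $\phi(x)=\Pr[z=1\mid x]\in[0,1]$ does not depend on $w$. Put $\mathcal A=\mathbb E[\xi\,\mathcal A_{s_1}\otimes\dots\otimes\mathcal A_{s_k}]$. By the construction of the task, for every function $u$,

$$\mathbb E_w[u(w)g_\pi(w)]=\tfrac12\,\mathbb E_x[\phi(x)(\mathcal Au)(x)],$$

where $x$ is uniform on the right. By duality, $\|g_\pi\|_q\le\|\mathcal A\|$ for $q=1+1/\lambda$.

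Suppose that $(\lambda,a)$ is as in Lemma A.1 and $ad\ge40$. Write $\mathcal A_\pm=\bar{\mathcal A}\pm\Delta$ and expand the tensor product. By (8), only terms with more than $k/10$ factors $\Delta$ survive. Lemma A.2 gives $\|\bar{\mathcal A}\|\le1$ and $\|\Delta\|\le e^{-ad/2}$. Thus

$$\|g_\pi\|_q\le2^ke^{-adk/20}\le e^{-aQ/40}.\tag{10}$$

**Step 4. The cost of noise.** Let the feedback be the user's own rating, which is allowed for every $\tau$. Taking $\lambda=1$ and $a=\frac12\ln m$ in (10) gives

$$\mathbb E_w\,g_\pi(w)^2\le m^{-Q/40}\le e^{-10k}.$$

Consider a successful algorithm that uses $T$ ratings. Let $\mathbb P_w$ be the law of its run on task $w$. Let $\mathbb P_0$ be the law when every rating is a fair coin. Under $\mathbb P_0$ the run is independent of $w$, so (9) has probability at most $e^{6k-10k}<0.02$.

For $|g|\le1/4$, the Kullback–Leibler divergence of a fair coin relative to a coin of mean $\frac12+g$ is $-\frac12\ln(1-4g^2)\le3g^2$. The chain rule gives

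$$\mathbb E_w\,\mathrm{KL}(\mathbb P_0\,\|\,\mathbb P_w)\le3Tm^{-Q/40}.$$

By Pinsker's and Jensen's inequalities, $2/3\le0.02+\sqrt{1.5\,Tm^{-Q/40}}$. Since $m^{Q/80}\ge e^5$,

$$T\ge\tfrac14m^{Q/40}\ge m^{Q/80}\ge(L+1)^{\Omega(\sqrt{nh})}.\tag{11}$$

**Step 5. The cost of bias.** Let $b'=\max\{b,3h\}$, so that $D\le\sqrt{nh}+3nh/b'$. If $b'>Q/80$, which includes the case $\tau=0$, then $D=O(\sqrt{nh})$ and (11) finishes the proof.

Otherwise, take

$$a=\frac{80b'}Q\le1,\qquad\lambda=\frac{a^2}{c_*\ln m}\le1.$$

Part 2 of Lemma A.1 applies, and $ad=80b'/k\ge240$. So (10) gives $\|g_\pi\|_q\le e^{-2b'}$. By Markov's inequality and $q\ge1/\lambda$, every model $\pi$ satisfies

$$\Pr_w\big[|g_\pi(w)|\ge e^{-b'}\big]\le e^{-b'q}\le m^{-c_*Q^2/(6400\,b')}=:\vartheta.$$

On task $w$, let the feedback be a fair coin whenever $|g_\pi(w)|<e^{-b'}$, and the user's own rating otherwise. This feedback is $\tau$-coarse because $b'\ge b$.

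Run the algorithm on fair coins. Its $T$ deployed models and its output are independent of $w$. With probability at least $1-(T+1)\vartheta$, all of them satisfy $|g_\pi(w)|<e^{-b'}\le e^{-3k}$. The run on task $w$ can be coupled to coincide with this run on that event, and it then violates (9).

Success therefore requires $(T+1)\vartheta\ge2/3$. Since $T\ge e^5$ by (11),

$$T^2\ge\tfrac32(T+1)\ge1/\vartheta\ge(L+1)^{\Omega(nh/b')}.$$

Combining this with (11) gives $T\ge(L+1)^{\Omega(D)}$. ∎
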